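\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the Lacroix--Martin FDR bounds\\ for ordered Gaussian model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For penalized least-squares selection among nested Gaussian linear models, Lacroix and Martin proved explicit non-asymptotic lower and upper bounds on the False Discovery Rate (FDR). We prove the same bounds from first principles in about a page, by looking at the record times of a random walk. The lower bound is the law of total probability, applied according to whether the previous time was a record. The upper bound is a triangle inequality. The argument also identifies the exponential decay rate of the FDR in the penalty constant $K$, which was only known to lie in an interval: if the true model has dimension $d$, then $K^{-1}\log \FDR$ tends to $-(d+1)/2$.

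\medskip
\noindent\textbf{Keywords.} Ordered variable selection $\cdot$ FDR $\cdot$ Gaussian regression $\cdot$ Random walk $\cdot$ Records
\end{abstract}

\section{Introduction.}

\subsection{Problem statement.}

Suppose that we observe
\begin{equation}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
\label{regression}
\end{equation}
where $X$ is a deterministic $n\times p$ matrix with ordered columns $X_1,\dots,X_p$ and $\sigma^2>0$ is known. A standard rule keeps the first $r$ columns, with $r$ chosen to minimize the residual sum of squares plus $K\sigma^2r$. Its False Discovery Rate \cite{BH} is the expected fraction of retained columns that lie outside the true model. The main theorem of Lacroix and Martin \cite[Theorem~3.2]{LM} places this quantity between two explicit functions of $K$. Our purpose is to give a simpler proof of that theorem.

\subsection{Related works.}

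\paragraph{Penalties proportional to the dimension.}
The choice $K=2$ is Mallows' $C_p$ \cite{Mallows}. Birg\'e and Massart \cite{BM} study how the size of the penalty affects the predictive risk. Mariani, Giorgetti and Chiani \cite{MGC} tune the penalty so as to limit the probability of overfitting, which they bound by comparing models two at a time.

\paragraph{Nested models and random walks.}
It is classical that the selected dimension is the time at which a random walk is largest. Shibata \cite{Shibata}, Woodroofe \cite{Woodroofe} and Zhang \cite{Zhang} use this fact to describe the number of superfluous parameters. Records, also called ladder epochs, and the splitting of a path at its maximum are standard tools \cite[Chapter~XII]{Feller}. We borrow this point of view, but need no theorem from these works.

\paragraph{The original proof.}
The only earlier proof of the FDR bounds that we know is that of \cite{LM}, whose arXiv numbering we follow. Two lemmas compare the residuals of a model with those of smaller and of larger models (Lemmas~6.1 and~6.2), and lead to a factorized expression of the FDR (Proposition~3.1). For the lower bound, an event made of alternately nested unions and intersections of $2r-1$ elementary events is constructed. An induction on sets shows that it forces the model of dimension $r$ to beat all smaller ones (Lemma~6.3). Its probability is then expanded and rewritten as a recursion. For the upper bound, the model is compared with one smaller model at a time, with separate tail computations according to whether signal is involved.

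\subsection{Main contributions.}

\noindent\textbf{A simpler proof:}
We show directly that the probabilities of a record at two consecutive times satisfy a linear inequality, namely~\eqref{onestep} below. The nested event, the lemma on sets and the expansion of its probability are then unnecessary. One application of Pythagoras' theorem replaces the two residual lemmas, and one triangle inequality covers both tail computations.

Some ingredients are shared with \cite{LM}. The factorized expression and the comparison with one smaller model are taken from there, and the two sufficient conditions for a record that we use are implicit in the induction step of their Lemma~6.3. Everything we use is proved here.

\medskip
\noindent\textbf{The exact decay rate:}
Let $d$ be the true dimension. By \cite[Corollary~3.4]{LM}, the limit points of $K^{-1}\log\FDR$ as $K\to\infty$ lie in $[-(d+1)/2,\,-1/2]$. A few more lines of our argument show that the limit exists and is the left endpoint.

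\subsection{Outline of the paper.}

Section~\ref{model} fixes the notation. The results are stated in Section~\ref{results} and discussed in Section~\ref{conclusions}. Section~\ref{proofs} gives the proofs; its first two subsections form the complete proof of the main theorem.

\section{Model and notations.}
\label{model}

The setting is that of \cite{LM}. In the model~\eqref{regression}, put $q=\min(n,p)$ and suppose that $X_1,\dots,X_q$ are linearly independent. The candidate models are
\[
m_0=\{0\},\qquad m_r=\Span(X_1,\dots,X_r)\quad(1\le r\le q).
\]
Throughout, the true model $m^*=\Span(X_j:\beta^*_j\neq0)$ is assumed to equal $m_d$ for some $d$ with $0\le d<q$. This integer is denoted by $D_{m^*}$ in \cite{LM}. (If $d=q$, there is no false discovery.)

Let $X\hat\beta_{m_r}$ be the orthogonal projection of $Y$ onto $m_r$. For $K>0$, the selected model $\hat m(K)$ is a minimizer of
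\[
\crit_K(m_r)=\|Y-X\hat\beta_{m_r}\|_2^2+K\sigma^2r,\qquad 0\le r\le q,
\]
and $\hat D$ is its dimension. Writing $x_+=\max(x,0)$, the model $m_r$ has $(r-d)_+$ false discoveries, so that
\[
\FDP=\frac{(\hat D-d)_+}{\max(\hat D,1)},\qquad \FDR(\hat m(K))=\mathbb E[\FDP].
\]

Let $(u_1,\dots,u_n)$ be an orthonormal basis of $\mathbb R^n$ with $\Span(u_1,\dots,u_r)=m_r$ for $r\le q$. For $1\le k\le q$, set
\[
\mu_k=\frac{\langle X\beta^*,u_k\rangle}{\sigma},\qquad
Z_k=\frac{\langle\varepsilon,u_k\rangle}{\sigma},\qquad
\xi_k=\frac{\langle Y,u_k\rangle}{\sigma}=\mu_k+Z_k .
\]
The $Z_k$ are independent standard Gaussian variables. Since $X\beta^*\in m_d$, we have $\mu_k=0$ for $k>d$.

The distribution functions of $\mathcal N(0,1)$ and $\chi^2(\ell)$ are written $\Phi$ and $F_{\chi^2(\ell)}$. For $t\ge0$, we put
\begin{equation}
\psi_k(t)=\PP(\xi_k^2>t)=2-\Phi(\sqrt t-\mu_k)-\Phi(\sqrt t+\mu_k).
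\label{psi}
\end{equation}
An empty sum is $0$, a condition imposed on an empty set of indices is true, and a maximum over an empty set is omitted.

\section{Main results.}
\label{results}

\subsection{Intuitions.}

Consider the walk
\[
S_0=0,\qquad S_r=\sum_{k=1}^r(\xi_k^2-K)\quad(1\le r\le q).
\]
Minimizing the criterion amounts to maximizing $S_r$. Call $r\in\{1,\dots,q\}$ a \emph{record} if the event
\[
A_r=\{S_r>S_j\ \text{for all } 0\le j<r\}
\]
occurs, and let $Q_r=\PP(A_r)$.

How large must $\xi_r^2$ be to produce a record? Just after a record, the walk is at its highest point, so exceeding $K$ is enough. In any case, the walk loses at most $K$ per step, so exceeding $rK$ is enough. Remembering only whether the previous time was a record therefore gives a lower bound on $Q_r$. In the other direction, a record requires the walk to have risen over its last $\ell$ steps, for every $\ell\le r$, and this gives an upper bound.

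\subsection{Bounds on the FDR.}

\subsubsection{The FDR in terms of records.}

For $d<r\le q$, define
\[
P_r(K)=\PP\Big(\sum_{k=r+1}^{\ell}Z_k^2<K(\ell-r)\ \text{ for all } r<\ell\le q\Big).
\]
The next statement is \cite[Proposition~3.1]{LM}, except that injectivity of the criterion is now a conclusion instead of a hypothesis.

\begin{proposition}
\label{expression}
For each $K>0$, the function $\crit_K$ is almost surely injective, and
\begin{equation}
\FDR(\hat m(K))=\sum_{r=d+1}^q\frac{r-d}{r}\,P_r(K)\,Q_r .
\label{factorized}
\end{equation}
\end{proposition}

We prove it in Subsection~\ref{proof_expression}.

\subsubsection{General bounds.}

For $1\le r\le q$, let
\[
G_r=\psi_r(rK),\qquad H_r=\psi_r(K)-\psi_r(rK),
\]
and define
\begin{equation}
\underline f_1=G_1,\qquad \underline f_r=G_r+H_r\,\underline f_{r-1}\quad(2\le r\le q).
\label{flower}
\end{equation}
For $d<r\le q$ and $1\le\ell\le r$, let $\delta_{r,\ell}=\big(\sum_{k=r-\ell+1}^{d}\mu_k^2\big)^{1/2}$, and define
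\begin{equation}
\overline f_r=1-\max\bigg(\max_{1\le\ell\le r-d}F_{\chi^2(\ell)}(\ell K),\
\max_{r-d<\ell\le r}F_{\chi^2(\ell)}\Big(\frac{\ell K}{2}-\delta_{r,\ell}^2\Big)\bigg).
\label{fupper}
\end{equation}
By~\eqref{psi}, these are exactly the quantities with the same names in \cite{LM}. In particular, for $r>d$ we have $G_r=2(1-\Phi(\sqrt{rK}))$ and $H_r=2(\Phi(\sqrt{rK})-\Phi(\sqrt K))$.

\begin{theorem}[Lacroix and Martin]
\label{main}
In the setting of Section~\ref{model}, for every $K>0$,
\[
\sum_{r=d+1}^q\frac{r-d}{r}\,P_r(K)\,\underline f_r
\ \le\ \FDR(\hat m(K))\ \le\
\sum_{r=d+1}^q\frac{r-d}{r}\,P_r(K)\,\overline f_r .
\]
\end{theorem}

The two sums are the functions $b(K,\beta^*,\sigma^2)$ and $B(K,\beta^*,\sigma^2)$ of \cite{LM}. The theorem is proved in Subsection~\ref{proof_main}.

\begin{remark}
Inequality~\eqref{triangle} in that proof shows that $\overline f_r$ may be replaced by
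\[
1-\max_{1\le\ell\le r}F_{\chi^2(\ell)}\Big(\big(\sqrt{\ell K}-\delta_{r,\ell}\big)_+^2\Big).
\]
This is never larger than $\overline f_r$, because $\delta_{r,\ell}=0$ for $\ell\le r-d$, and $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$.
\end{remark}

\subsubsection{Asymptotic analysis.}

Let $\rho=\|X\beta^*\|_2/\sigma$.

\begin{corollary}
\label{rate}
In the setting of Section~\ref{model}, for every $K>0$,
\begin{equation}
\frac{1-F_{\chi^2(1)}\big((d+1)K\big)}{d+1}
\ \le\ \FDR(\hat m(K))\ \le\
1-F_{\chi^2(q)}\Big(\big(\sqrt{(d+1)K}-\rho\big)_+^2\Big).
\label{sandwich}
\end{equation}
In particular, the FDR is positive. If $d$ and $q$ are fixed, and $\rho$ is fixed or more generally $\rho=o(\sqrt K)$, then
\begin{equation}
\lim_{K\to\infty}\frac1K\log\FDR(\hat m(K))=-\frac{d+1}{2}.
\label{limit}
\end{equation}
\end{corollary}

The proof is in Subsection~\ref{proof_rate}. The limit~\eqref{limit} implies both Corollary~3.4 and Remark~3.6 of \cite{LM}.

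\section{Conclusions.}
\label{conclusions}

The proof gives a meaning to the recursion~\eqref{flower}. Consider a Markov chain with two states, ``record'' and ``no record''. At time $r$, let it move to the first state with probability $\psi_r(K)$ if it is already there, and with probability $\psi_r(rK)$ otherwise. Then $\underline f_r$ is the probability that the chain is in the state ``record'' at time $r$. The lower bound says that the walk has a record at time $r$ with at least this probability.

The limit~\eqref{limit} shows that the exponent in the asymptotic lower bound of \cite{LM} is the true one. It concerns values of $K$ that are large compared with $\rho^2$; for the moderate values used in practice, the non-asymptotic bounds remain the relevant ones. Like the original proof, ours relies on a known variance and on a deterministic order in which the active variables come first.

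\section{Proofs of theoretical results.}
\label{proofs}

\subsection{The FDR in terms of records.}
\label{proof_expression}

\begin{proof}[Proof of Proposition~\ref{expression}]
Since $(u_1,\dots,u_r)$ is an orthonormal basis of $m_r$, Pythagoras' theorem gives
\[
\crit_K(m_r)=\|Y\|_2^2-\sigma^2S_r .
\]
For $j<r$, the variable $S_r-S_j$ has a density. Hence there are almost surely no ties, and up to a null set
\[
\{\hat D=r\}=A_r\cap\{S_\ell-S_r<0\ \text{for all } r<\ell\le q\}.
\]
The first event on the right depends only on $\xi_1,\dots,\xi_r$, and the second only on $\xi_{r+1},\dots,\xi_q$. If $r>d$, the latter variables are $Z_{r+1},\dots,Z_q$, so the second event has probability $P_r(K)$. By independence, $\PP(\hat D=r)=Q_rP_r(K)$. Multiplying by $(r-d)/r$ and summing over $r>d$ gives~\eqref{factorized}.
\end{proof}

\subsection{General bounds.}
\label{proof_main}

\begin{proof}[Proof of Theorem~\ref{main}]
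By~\eqref{factorized}, it suffices to show that $\underline f_r\le Q_r\le\overline f_r$ for $d<r\le q$.

\medskip
\noindent\textbf{Lower bound.}
Let $2\le r\le q$. If $r-1$ is a record and $\xi_r^2>K$, then $S_r>S_{r-1}=\max_{j<r}S_j$, so $r$ is a record. Whatever the past, $\xi_r^2>rK$ also makes $r$ a record, because
\begin{equation}
S_r-S_j\ge\xi_r^2-rK\qquad\text{whenever } 0\le j<r\le q.
\label{jump}
\end{equation}
As $\xi_r$ is independent of $A_{r-1}$, splitting according to whether $A_{r-1}$ occurs gives
\begin{equation}
Q_r\ \ge\ Q_{r-1}\,\psi_r(K)+(1-Q_{r-1})\,\psi_r(rK)\ =\ G_r+H_r\,Q_{r-1}.
\label{onestep}
\end{equation}
Since $Q_1=\psi_1(K)=\underline f_1$ and $H_r\ge0$, induction yields $Q_r\ge\underline f_r$ for all $r$.

\medskip
\noindent\textbf{Upper bound.}
Let $d<r\le q$ and $1\le\ell\le r$, and put $V=\sum_{k=r-\ell+1}^rZ_k^2\sim\chi^2(\ell)$. On $A_r$ we have $S_r>S_{r-\ell}$, so the triangle inequality in $\mathbb R^\ell$ gives
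\begin{equation}
\sqrt{\ell K}<\Big(\sum_{k=r-\ell+1}^r\xi_k^2\Big)^{1/2}\le\sqrt V+\delta_{r,\ell}.
\label{triangle}
\end{equation}
If $\ell\le r-d$, then $\delta_{r,\ell}=0$ and this forces $V>\ell K$. For any $\ell$, it forces $V>\ell K/2-\delta_{r,\ell}^2$, since $(a+b)^2\le2a^2+2b^2$. Thus $1-Q_r$ is at least each term of the maximum in~\eqref{fupper}, that is, $Q_r\le\overline f_r$.
\end{proof}

\subsection{Asymptotic analysis.}
\label{proof_rate}

\begin{proof}[Proof of Corollary~\ref{rate}]
Recall that $\xi_{d+1}=Z_{d+1}$. If $Z_{d+1}^2>(d+1)K$, then $d+1$ is a record by~\eqref{jump}. Hence $\hat D\ge d+1$ and $\FDP=1-d/\hat D\ge1/(d+1)$. This proves the left inequality in~\eqref{sandwich}.

Conversely, if $\FDP>0$, then $\hat D\ge d+1$ and $S_{\hat D}\ge S_0=0$. Since $\sum_{k=1}^q\mu_k^2=\rho^2$, we get
\[
\sqrt{(d+1)K}\le\Big(\sum_{k=1}^q\xi_k^2\Big)^{1/2}\le\Big(\sum_{k=1}^qZ_k^2\Big)^{1/2}+\rho .
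\]
Together with $\FDP\le1$, this proves the right inequality.

For fixed $k$, the $\chi^2(k)$ density is a constant multiple of $x^{k/2-1}e^{-x/2}$. By l'H\^opital's rule, the tail is equivalent to twice the density as $x\to\infty$, so $\log(1-F_{\chi^2(k)}(x))\sim-x/2$. When $\rho=o(\sqrt K)$, the logarithms of both bounds in~\eqref{sandwich} are therefore equivalent to $-(d+1)K/2$, which proves~\eqref{limit}.
\end{proof}

\end{document}
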